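# MINIMAX ERROR INFERENCE FOR KERNEL REGRESSION UNDER FINITE MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax rate, up to constants, for estimating the error distribution of a kernel regression estimator at an interior point, given the design. The loss is Kolmogorov distance, with or without standardization. We assume a bounded conditional moment of order $p>2$, a variance bounded below, a Hölder regression function, a regular design density and a regular compactly supported kernel. The conditional law of the response is either otherwise unrestricted or Hölder in the covariate, in a moment-weighted norm. No Cramér condition is imposed. The bandwidth is at most of minimax order, and the local sample size $N$ grows at least polynomially. The rate is attained by a convolution procedure, tuned to the class, which pools large responses over wider windows than small ones. For smooth conditional laws, nonuniform kernels and sufficiently small bandwidths, three moments already give a polynomial gain over $N^{-1/2}$ for the standardized error.

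*Key words and phrases*: Error inference, kernel regression, bootstrapping, heavy tails, minimax rate, lattice distributions.

## 1. Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$, and put

$$m(z)=E[Y\mid X=z].$$

At a fixed point $x$, let $m_n(x)$ be the kernel estimator with bandwidth $b$, and write $N=nb^d$. Given the design, the error $m_n(x)-m(x)$ has a distribution function (df) $F_n$ and a standard deviation $\sigma_n$. We ask how accurately $F_n$ and $F_n(\sigma_n\,\cdot)$ can be learned from the data.

Rutherford and Yakowitz (1991), hereafter RY, proposed estimating the conditional law of each response and convolving the estimates. Their main theorem assumes three moments, two derivatives of $m$, and a kernel bounded away from zero on its support. When their bandwidths are equal, it asserts that $F_n(\sigma_n\,\cdot)$ is recovered at the rate

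$$b+\sqrt N\,b^2+N^{-1/2},\tag{1.1}$$

up to a slowly diverging factor. We show in Section 3 that their procedure can be inconsistent because of its centering.

Our Theorem 4.1 gives a different procedure and a matching lower bound for all procedures. Under the assumptions of Section 4.1, it covers every moment order $p>2$, every smoothness $\beta>0$ of $m$, and every smoothness $\gamma\in[0,\beta]$ of the conditional law. Here $\gamma=0$ means that no continuity of that law is assumed. Three consequences for $\beta=2$ are as follows.

* With $p=3$, $\gamma=0$ and RY's kernels, (1.1) is attainable and optimal. We require the design density to be Lipschitz at $x$.
* With $p=3$, $\gamma=2$, $d\le2$ and a nonuniform kernel, the optimal rate for the standardized law is $n^{-1/3}$ whenever $b\le n^{-5/(12+3d)}$ and $N\ge n^\delta$. The exponent $\delta>0$ may be arbitrarily small, in which case (1.1) is arbitrarily slow.
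* With $p>3$ and $\gamma=0$, the term $N^{-1/2}$ is unavoidable for RY's kernels. It improves by a power of $N$ for Lipschitz kernels that vanish at the edge of their support, such as the Epanechnikov kernel.

### 1.1 *Sampling distributions of sums*

For i.i.d. data, Singh (1981) proved second-order accuracy of the bootstrap for nonlattice laws, and Beran (1982) proved asymptotic minimaxity under regularity assumptions. Müller (2018) improved on the normal approximation for sums with Pareto-type tails by treating the extreme terms separately. Regression offers a further resource: observations outside the kernel window carry information about rare responses that might have occurred inside it.

Unequal weights can substitute for Cramér's condition. We take this idea from Hall (1991) and Klartag and Sodin (2012).

### 1.2 *Bootstrapping in regression*

Shi (1991) studied local resampling. Cao-Abad (1991) obtained the rate $n^{-2/9}$ for the wild bootstrap with a smooth regression function and $b\asymp n^{-1/5}$. Hall (1992) and Neumann (1997) analyzed bootstrap intervals through Edgeworth expansions, and Sommerfeld (1997) studied resampling from smoothed conditional moments.

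Calonico *et al.* (2022) gave uniform expansions and optimal coverage errors among Wald-type intervals. Their preprint assumes a joint density and more than eight moments. More recently, Cavaliere *et al.* (2025) treated bias by prepivoting, and Cattaneo *et al.* (2026) obtained higher-order bootstrap couplings, with an application to local polynomial bands under sub-Weibull errors. We know of no earlier determination of the minimax rate for $F_n$ under a finite moment condition.

Our pilot bias estimate follows Härdle and Marron (1991). Bandwidths attached to individual observations go back at least to Abramson (1982), and Tang and Yang (2025) let the covariate bandwidth vary with the resolution level in the response. The lower bounds use Le Cam's two-point method and the usual bump functions (Tsybakov (2009)).

## 2. A procedure for inferring the error distribution

Let $k$ be a density vanishing outside the open unit ball. Put

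$$k_i=k((x-X_i)/b),\qquad B_i=k_i\Big/\sum_jk_j,\qquad m_n(x)=\sum_i B_iY_i .$$

Let $\|B\|^2=\sum_iB_i^2$ and $w_i=B_i/\|B\|$. Sums over $i$ run through $I=\{i:|X_i-x|<b\}$, and sums over $j$ run from $1$ to $n$. With $m_i=m(X_i)$,

$$\frac{m_n(x)-m(x)}{\|B\|}=\mu+\sum_iw_i(Y_i-m_i),\qquad \mu=\sum_iw_i(m_i-m(x)).\tag{2.1}$$

Let $G$, $\varphi$ and $\sigma^2$ be the conditional df, characteristic function and variance of the centered sum in (2.1). Thus $F_n(y)=G(y/\|B\|-\mu)$ and $\sigma_n=\|B\|\sigma$.

The procedure uses the constants $p,\beta,\gamma,L$ of Section 4.1. Let $W_j^h(z)$ be the weights of the least squares polynomial of degree $\lceil\beta\rceil-1$, fitted to the observations with $|X_j-x|<h$ and evaluated at $z$.

*The bias.* Set $h_*=n^{-1/(2\beta+d)}$ and

$$\tilde m(z)=\sum_jW_j^{h_*}(z)Y_j,\qquad \hat\mu=\sum_iw_i(\tilde m(X_i)-\tilde m(x)).$$

Let $\hat m_i$ be the point of $[-L,L]$ nearest to $\tilde m(X_i)$.

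*The conditional laws.* For each *level* $a\in\{1,2,4,\dots\}$ define

$$A(a)=\{y:a\le1+|y|<2a\},\qquad h(a)=(a^p/n)^{1/(2\gamma+d)}.$$

A level is *local* if $h(a)\le b$. It is *pooled* if $\gamma>0$ and $b<h(a)\le1$. All other levels are *discarded*. The law $Q_i$ of $Y_i$ given $X_i$ is estimated by the signed measure

$$\hat Q_i=\sum_{a\text{ local}}1\{Y_i\in A(a)\}\,\delta_{Y_i}+\sum_{a\text{ pooled}}\sum_jW_j^{h(a)}(X_i)\,1\{Y_j\in A(a)\}\,\delta_{Y_j}.\tag{2.2}$$

*The convolution.* Write

$$e_2(s)=e^{\mathrm is}-1-\mathrm is,\qquad e_3(s)=e_2(s)+s^2/2.$$

For complex $u$, let $[u]$ be its projection on the disc $\{|u|\le1/2\}$, and put $\Lambda(u)=\log(1+[u])-[u]$. Define

$$\hat u_i(t)=\int e_2(tw_i(y-\hat m_i))\,\hat Q_i(dy),\qquad \hat\Psi(t)=\sum_i\{\hat u_i(t)+\Lambda(\hat u_i(t))\}.$$

Let $\hat\varphi(t)$ be the projection of $\exp\hat\Psi(t)$ on the disc about $0$ of radius $\rho(t)=e^{1-t^2/(4L)}$.

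Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. With $T=\log n$, put

$$\mathcal I[\psi](y)=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\{e^{-\mathrm ity}\psi(t)\}\,\chi(t/T)\,\frac{dt}t,\qquad \hat G=\mathcal I[\hat\varphi].$$

The estimate $H_n$ of $F_n$ is the running maximum of $y\mapsto\hat G(y/\|B\|-\hat\mu)$, truncated to $[0,1]$. These last two operations cannot increase the uniform distance to any df.

*The scale.* Let

$$\hat V=\sum_iw_i^2\int(y-\hat m_i)^2\,\hat Q_i(dy).$$

Take $\hat\sigma^2$ to be the point of $[1/(2L),2L]$ nearest to $\hat V$, and set $\sigma_n^*=\|B\|\hat\sigma$.

If all $k_i$ vanish or a fit is not unique, undefined dfs are taken to be standard normal and undefined scales to be one.

## 3. A test case for the earlier procedure

RY draw independent $Y_i^*$ from kernel estimates of the conditional densities and use the law of $\sum_iB_iY_i^*-m_n(x)$. The following example explains why we do not center in this way.

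Let $d=1$ and $x=0$. Let $X$ be uniform on $(-1,1)$, and let $Y$ be standard normal and independent of $X$. Take uniform kernels, with all three bandwidths equal to $b=n^{-1/3}$. All of RY's hypotheses hold, and $F_n(\sigma_n\,\cdot)$ is exactly the standard normal df $\Phi$.

The resampled error has mean $\sum_j(C_j-B_j)Y_j$. Here $C_j=\sum_iB_iB_j(X_i)$, and $B_j(z)$ denotes the kernel weight at $z$. With probability tending to one, each of the intervals $(b/2,b)$, $(b,3b/2)$ and $(-2b,2b)$ contains a number of design points of exact order $N$. In that case every $X_j\in(b,3b/2)$ has $B_j=0$ and $C_j\ge c/N$. Given the design, the resampling mean is therefore centered normal with variance at least $c/N$.

The resampling variance has conditional expectation at most $2\sum_iB_i^2\le C/N$. Hence, for some $c'>0$ and all large $n$, the standardized resampling law has mean exceeding $c'$ in absolute value with probability at least $1/2$.

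Laws with variance one and such a mean stay a fixed Kolmogorov distance from $\Phi$. Otherwise a sequence of them would converge to $\Phi$; tightness would bound the means, and uniform integrability would then force them to zero. So RY's theorem fails as stated.

## 4. Convergence of the error distribution estimate

### 4.1 *Basic assumptions*

Fix $p>2$, $\beta>0$, $0\le\gamma\le\beta$, $\delta>0$ and $L\ge2$. Let $U$ be the open unit ball about $x$; any fixed neighborhood can be reduced to this by rescaling. For $\alpha>0$, let $\|u\|_\alpha$ be the Hölder norm on $U$. It is the sum of the suprema of the derivatives of order at most $\lceil\alpha\rceil-1$ and the Hölder constants, with exponent $\alpha-\lceil\alpha\rceil+1$, of the highest of them.

*About the data:*

**D.1** For $z\in U$, $\operatorname{Var}(Y\mid X=z)\ge1/L$ and $E[(1+|Y|)^p\mid X=z]\le L$.

**D.2** On $U$, $X$ has a density with $1/L\le f\le L$ and $|f(z)-f(x)|\le L|z-x|$.

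**D.3** $\|m\|_\beta\le L$.

**D.4** If $\gamma>0$, the conditional laws have densities $g(y\mid z)$ with respect to some $\sigma$-finite measure $\nu$, and

$$\int(1+|y|)^p\,\|g(y\mid\cdot)\|_\gamma\,\nu(dy)\le L .$$

If $\gamma=0$, this condition is omitted.

*About the kernel:*

**K.1** $k$ is a bounded density, zero outside the open unit ball, with $\int uk(u)\,du=0$.

**K.2** Either (a) $k$ is locally Lipschitz and bounded away from zero on that ball, or (b) $k$ is Lipschitz on $\mathbb R^d$.

*About the bandwidth:*

**B.1** $b$ is nonrandom, $N\ge n^\delta$ and $b\le h_*$.

Let $\mathcal P$ be the class of laws satisfying D.1–D.4. The measure $\nu$ is unknown and may be discrete. RY's setting corresponds to $p=3$, $\beta=2$, $\gamma=0$ and K.2(a). They state only continuity of $f$, but their $O(b^2)$ bias calculation needs a condition such as D.2.

### 4.2 *Convergence analysis*

The two losses are

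$$\mathcal L_2=\sup_y|H_n(y)-F_n(y)|,\qquad \mathcal L_3=\sup_y|H_n(\sigma_n^*y)-F_n(\sigma_ny)|.$$

The second is the one considered by RY. Let $\mathcal R_2$ and $\mathcal R_3$ be the minimax expected uniform distances over $\mathcal P$ for estimating $F_n$ and $F_n(\sigma_n\,\cdot)$, the infimum being over all estimators.

Put $\theta=\gamma/(2\gamma+d)$. For real $a\ge1$ define

$$\eta(a)=\min\{1,\ (a^p/n)^\theta,\ (a^p/N)^{1/2}\},$$

$$\omega_2(a)=\min\{a^2,a\sqrt N\},\qquad \omega_3(a)=\min\{a^3/\sqrt N,a^2\}.$$

Then set

$$r_1=(b/h_*)^{d/2+\min(\beta,2)},\qquad r_\kappa=\sup_{a\ge1}\omega_\kappa(a)a^{-p}\eta(a)\quad(\kappa=2,3),\qquad v=\sup_{a\ge1}a^{2-p}\eta(a).$$

Each supremum is the largest of the values at $a=1$, $\sqrt N$ and the break points of $\eta$.

We speak of the *lattice case* if $k$ is constant on the ball, or if $\gamma=0$ and K.2(a) holds. Put $\ell=N^{-1/2}$ in that case and $\ell=0$ otherwise. Finally, let

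$$q_2=r_1+r_2+\ell,\qquad q_3=r_1+r_3+\ell+\min\{1,\sqrt N\,b^2v\}.$$

**THEOREM 4.1.** *Assume* K.1, K.2 *and* B.1. *For $\kappa=2,3$ and all sufficiently large $n$, the procedure of Section 2 satisfies*

$$\sup_{\mathcal P}E\mathcal L_\kappa\le Cq_\kappa .$$

*If $L\ge L_0(d,p,\beta,\gamma,k)$, then also*

$$\mathcal R_\kappa\ge cq_\kappa .$$

*The positive constants $c,C$ depend only on $d,p,\beta,\gamma,\delta,L,k$.*

*Remark.* A response of size $a$ has probability at most of order $a^{-p}$. The factor $\eta(a)$ is the relative accuracy with which such a probability can be learned, and $\omega_\kappa(a)$ is its influence on the target. For $\beta\le2$ we have $r_1=\sqrt N\,b^\beta$, and the last term of $q_3$ is redundant. Evaluating the suprema gives the following cases.

1. In RY's setting, $q_3\asymp N^{-1/2}+\sqrt N\,b^2$, which is the order of (1.1). The unstandardized law is harder to estimate: $q_2\asymp N^{-1/3}+\sqrt N\,b^2$.

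2. For $p=3$,
$$r_3=N^{-1/2}\min\{1,(N^{3/2}/n)^{\min(\theta,1/3)}\}.$$
If also $\beta=\gamma=2$, $d\le2$, $k$ is nonuniform and $b\le n^{-5/(12+3d)}$, then $q_3\asymp n^{-1/3}$. For $d=2$, no bandwidth makes (1.1) smaller than $n^{-1/4}$.

3. For $\gamma=0$, $r_3=N^{-\min\{(p-2)/2,\ 3(p-2)/(2p),\ 1\}}$.

4. If $\gamma>0$ and $N\le n^{2\min(\theta,1/p)}$, then, with $p'=p(1-\theta)$,
$$r_3=\begin{cases}N^{-1/2}n^{-\theta},&p'\ge3,\\ N^{1-p'/2}n^{-\theta},&2\le p'\le3,\\ n^{2/p-1},&p'\le2.\end{cases}$$

5. For $d=1$, $\beta=4$, $b=n^{-1/5}$, $p=3$ and $\gamma=0$, we get $q_2\asymp n^{-2/9}$. Thus the rate of Cao-Abad (1991) is minimax over this class, which requires only three moments and no continuity of the conditional law.

The proof occupies six lemmas. Throughout, $n$ is large, $E_X$ and $P_X$ are conditional on the design, and $\|\cdot\|_\infty$ is the uniform norm. A quantity is *negligible* if it is smaller than every power of $1/n$.

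We first record some arithmetic. The value of $\eta(a)$ is $(a^p/N)^{1/2}$ at local levels, $h(a)^\gamma$ at pooled levels, and $1$ at discarded levels. For a level that is not discarded, $H(a)=\max\{b,h(a)\}$ therefore satisfies

$$(nH(a)^d)^{-1}=a^{-p}\eta(a)^2.\tag{4.1}$$

Put $r_0=\min(r_2,r_3)$, $\bar p=\min(p,3)$ and $\epsilon_N=N^{1-\bar p/2}$. Then

$$h_*^\beta\le\eta(1)\le r_2\le v\le N^{-\min(1/2,\,1-2/p)},\qquad 1/n\le r_2/\sqrt N\le r_0,\tag{4.2}$$

$$a^{4-p}/N\le r_0\ \text{ for local }a,\qquad v^2\le r_3,\qquad v/\sqrt N\le\epsilon_Nv\le r_3.\tag{4.3}$$

For (4.2), use $\gamma\le\beta$, the relation $h_*^\beta=(nh_*^d)^{-1/2}\le N^{-1/2}$, and $\omega_3=\omega_2a/\sqrt N$.

A local level has $a^p\le N$, so $r_0\ge a^{3-p/2}/N\ge a^{4-p}/N$. For the remaining claims in (4.3), only $a\le\sqrt N$ needs attention, since $\omega_3(a)=a^2$ beyond that point. In this range $a^{1-p}\eta(a)\sqrt N\le1$, which gives $(a^{2-p}\eta(a))^2\le r_3$. If $p\ge3$, then $\epsilon_Na^2\le\omega_3(a)$. If $p<3$, then $\epsilon_Na^{2-p}\eta(a)\le N^{1-p/2}\eta(\sqrt N)\le r_3$. This proves (4.3).

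In particular, $r_0\ge1/N$ whenever a local level exists, as it does when $\gamma=0$.

**LEMMA 4.1.** *There is a design event $\mathcal D$, whose complement has negligible probability, on which the following hold.*

*(i) $\sum_ik_i^2\asymp N$ and $0\le w_i\le CN^{-1/2}$. At least $cN$ indices have both $w_i\ge cN^{-1/2}$ and $|X_i-x|\ge cb$.*

*(ii) Let $h$ be $b$, $h_*$, or $h(a)$ for a pooled level. At most $Cnh^d$ design points lie within $h$ of $x$. For $|z-x|<h$ and $\alpha\in\{\beta,\gamma\}\setminus\{0\}$,*

$$|W_j^h(z)|\le\frac{C\,1\{|X_j-x|<h\}}{nh^d},\qquad \Big|\sum_jW_j^h(z)u(X_j)-u(z)\Big|\le C\|u\|_\alpha h^\alpha .$$

PROOF. There are $O(\log n)$ radii, all at least $b$. For each, form the Gram matrix of the monomials in $(X_j-x)/h$ over the ball of radius $h$, divided by $nh^d$. By D.2, its expectation has eigenvalues in $[c,C]$.

Apply Bernstein's inequality to its entries, and to the number of indices with $k_i\ge c$ and $|X_i-x|\ge cb$. Outside an event of probability $C(\log n)e^{-cN}$, this gives (i), the counts and the bound on the weights. The last inequality follows because the fit reproduces the Taylor polynomial of $u$ at $x$. ∎

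**LEMMA 4.2.** *Let $\Delta=\max_{i\in I}|\hat m_i-m_i|$. On $\mathcal D$, $E_X\Delta^2\le Ch_*^{2\beta}$. Moreover,*

$$E[|\hat\mu-\mu|;\mathcal D]\le C(r_1+r_0),\qquad v\,E[|\mu|;\mathcal D]\le C(r_1+r_3+\sqrt N\,b^2v).$$

PROOF. Let $\bar m$ be the Taylor polynomial of $m$ at $x$ of degree $\lceil\beta\rceil-1$. By Lemma 4.1, $E_X|\tilde m(z)-\bar m(z)|^2\le Ch_*^{2\beta}$ for $|z-x|<h_*$. Integrate over this ball and use equivalence of norms on polynomials of fixed degree. It follows that

$$\Delta_0=\sum_{l=0}^2h_*^l\sup_{|z-x|<h_*}|\nabla^l(\tilde m-\bar m)(z)|$$

has $E_X\Delta_0^2\le Ch_*^{2\beta}$. Since $\Delta\le\Delta_0+Cb^\beta$, the first claim holds.

By K.1 and D.2, the vector $\sum_ik_i(X_i-x)$ has mean $O(Nb^2)$ and variance $O(Nb^2)$. Hence

$$E\Big[\Big|\sum_iw_i(X_i-x)\Big|;\mathcal D\Big]\le C(b+\sqrt N\,b^2).\tag{4.4}$$

Expand $\tilde m-\bar m$ to first order at $x$, and use $|m_i-\bar m(X_i)|\le Cb^\beta$. This yields

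$$E[|\hat\mu-\mu|;\mathcal D]\le C\big(\sqrt N\,b^\beta+\sqrt N\,b^2h_*^{\beta-2}+bh_*^{\beta-1}\big).$$

The first two terms are at most $r_1$. The third is at most $N^{-1/2}h_*^\beta+\sqrt N\,b^2h_*^{\beta-2}\le r_0+r_1$.

Similarly, (4.4) and D.3 give $E[|\mu|;\mathcal D]\le C(b+\sqrt N\,b^{\min(\beta,2)})$. The last claim follows from $b\le N^{-1/2}+\sqrt N\,b^2$ and (4.3). ∎

The next lemma is where the choice of $h(a)$ matters.

**LEMMA 4.3.** *Let $\psi_i$, $i\in I$, be complex functions determined by the design, with $|\psi_i|\le\omega(a)/N$ on $A(a)$. Put $r=\sup_a\omega(a)a^{-p}\eta(a)$. Write*

$$\int\psi_i\,d(\hat Q_i-Q_i)=Z_i'+Z_i'',$$

*where $Z_i'$ is the contribution of the local levels. On $\mathcal D$,*

$$E_X|Z_i''|^2\le Cr^2/N^2,\qquad E_X\Big|\sum_i(Z_i'+Z_i'')\Big|^2\le Cr^2 .$$

PROOF. By D.1, $\sum_aa^pQ_i(A(a))\le L$. The discarded levels, where $\eta=1$, thus contribute at most $Lr/N$ to $|Z_i''|$.

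For pooled levels put

$$\lambda_a=\int_{A(a)}(1+|y|)^p\|g(y\mid\cdot)\|_\gamma\,\nu(dy),$$

so that $\sum_a\lambda_a\le L$. Apply Lemma 4.1(ii) to $g(y\mid\cdot)$ for each $y$. The mean of the pooled contribution is at most

$$\frac CN\sum_{a\text{ pooled}}\omega(a)a^{-p}\lambda_ah(a)^\gamma\le\frac{Cr}N$$

in modulus. The responses are conditionally independent, and the sets $A(a)$ are disjoint. By (4.1), the variance of that contribution is therefore at most

$$\frac C{N^2}\sum_{a\text{ pooled}}\frac{\omega(a)^2a^{-p}\lambda_a}{nh(a)^d}\le\frac{Cr^2}{N^2}.$$

This proves the first assertion.

The $Z_i'$ are conditionally independent and centered, and

$$E_X|Z_i'|^2\le N^{-2}\sum_{a\text{ local}}\omega(a)^2Q_i(A(a))\le\frac{r^2}N\sum_aa^pQ_i(A(a))\le\frac{Lr^2}N.$$

Add these variances, and apply Minkowski's inequality to $\sum_iZ_i''$. ∎

Now put $u_i(t)=\int e_2(tw_i(y-m_i))Q_i(dy)$. On $\mathcal D$ we have $|u_i|\le Ct^2/N$ and $|u_i'|\le C|t|/N$. For $|t|\le4LT$, therefore,

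$$\varphi=e^\Psi,\qquad \Psi=\sum_i\{u_i+\Lambda(u_i)\}.$$

Define $R(t)=\Psi(t)+\sigma^2t^2/2$ and $\hat R(t)=\hat\Psi(t)+\hat Vt^2/2$. Then

$$R(t)=\sum_i\int e_3(tw_i(y-m_i))\,Q_i(dy)+\sum_i\Lambda(u_i(t)),\tag{4.5}$$

and the same identity holds with hats. Since $e_3'=\mathrm ie_2$ and $|e_2(s)|\le C|s|^{\bar p-1}$,

$$|R'(t)|\le C\epsilon_N(|t|+|t|^3),\qquad |R(t)|\le1\qquad(|t|\le4LT).\tag{4.6}$$

**LEMMA 4.4.** *On $\mathcal D$ there is an event $\mathcal M$, with $P_X(\mathcal M^c)$ negligible, such that $E_X[|\hat V-\sigma^2|^2;\mathcal M]\le Cv^2$ and, for $0\le t\le2T$,*

$$E_X[|\hat\Psi(t)-\Psi(t)|;\mathcal M]\le C(t+t^4)r_2,\qquad E_X[|\hat R(t)-R(t)|;\mathcal M]\le C(t+t^4)r_3 .$$

PROOF. *The size of $\hat Q_i$.* Let

$$M=\sum_j\ \sum_{a\text{ not discarded}}\frac{a^2\,1\{Y_j\in A(a),\ |X_j-x|<H(a)\}}{nH(a)^d}.$$

Its conditional mean is at most $C\sum_aa^{2-p}\le C$. By (4.1), the independent summands indexed by $j$ lie in $[0,v]$. Thus $E_Xe^{M/v}\le\exp(2E_XM/v)$. For a suitable constant $C_0$, the event $\mathcal M=\{M\le C_0\}$ fails with probability at most $e^{-1/v}$, which is negligible by (4.2).

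Let $\xi_i=1+|Y_i|$ if the level of $Y_i$ is local, and $\xi_i=0$ otherwise. Then $\sum_i\xi_i^2\le4NM$, and $\int(1+|y|)^l\,d|\hat Q_i|\le\xi_i^l+CM$ for $l=1,2$. So, on $\mathcal M$,

$$\sum_i\int(1+|y|)^2\,d|\hat Q_i|+\sum_i\Big(\int(1+|y|)\,d|\hat Q_i|\Big)^2\le CN.\tag{4.7}$$

*Replacing $\hat m_i$ by $m_i$.* We use $|e_2(s)|\le2|s|$, $|e_2'(s)|\le|s|$, $|e_3'(s)|\le s^2/2$ and

$$|\Lambda(u)-\Lambda(u')|\le2\max(|u|,|u'|)\,|u-u'|.\tag{4.8}$$

By (4.7), the replacement changes $\hat V$ by at most $C\Delta$, and $\sum_i\hat u_i$ by at most $Ct^2\Delta$. It changes each of the two sums in the hatted form of (4.5) by at most $Ct^3\Delta/\sqrt N$. By Lemma 4.2 and (4.2), these changes are within the asserted bounds. Write $\tilde u_i$ for $\hat u_i$ after the replacement.

*The linear terms.* On $A(a)$,

$$w_i^2(y-m_i)^2\le Ca^2/N,\qquad |e_\kappa(tw_i(y-m_i))|\le C(t^{\kappa-1}+t^\kappa)\omega_\kappa(a)/N .$$

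Lemma 4.3 now gives the bound for $\hat V$ and the required bounds for the terms linear in $\hat Q_i$.

*The nonlinear term.* It remains to show that

$$E_X\sum_i|\Lambda(\tilde u_i)-\Lambda(u_i)|\le C(t+t^4)r_0 .$$

Write $Z_i=\tilde u_i-u_i=Z_i'+Z_i''$ as in Lemma 4.3. By (4.8), the sum is at most $2\sum_i(|u_i||Z_i|+|Z_i|^2)$. Lemma 4.3 and (4.3) give

$$E_X|Z_i''|^2\le\frac{C(t+t^2)^2r_2^2}{N^2},$$

$$E_X|Z_i'|^2\le\frac{Ct^4}{N^2}E_X\xi_i^4\le\frac{Ct^4}{N^2}\max_{a\text{ local}}a^{4-p}\le\frac{Ct^4r_0}N .$$

If there is no local level, then $Z_i'=0$, and the expectation in question is at most $C(t+t^4)r_2/N$. If there is one, the expectation is at most $C(t+t^4)(1/N+r_0)$, and $1/N\le r_0$. Either bound suffices. ∎

We next control the frequencies that the procedure ignores. Put $G_\tau=\mathcal I[\varphi(\tau\,\cdot)]$.

**LEMMA 4.5.** *On $\mathcal D$, the functions $G_\tau$, $1/(2L)\le\tau\le2L$, have derivatives bounded by $C$. With the supremum over this range of $\tau$,*

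$$E\Big[\sup_\tau\|G_\tau-G(\cdot/\tau)\|_\infty;\mathcal D\Big]\le C(\ell+r_0).$$

PROOF. We use Esseen's inequality (Petrov (1975), Chapter V). Let $F_1$ be a df, and let $F_2$ have bounded variation, the same limits at $\pm\infty$, and $|F_2'|\le A$. Then their Fourier–Stieltjes transforms $f_1,f_2$ satisfy, for every $S>0$,

$$\|F_1-F_2\|_\infty\le C\int_{|t|\le S}\frac{|f_1(t)-f_2(t)|}{|t|}\,dt+\frac{CA}S .$$

Let $\varphi_z$ be the characteristic function of $Y$ given $X=z$. By D.1 and Taylor's theorem, there is an $s_0>0$ such that $|\varphi_z(s)|\le e^{-cs^2}$ for $|s|\le s_0$ and $z\in U$. On $\mathcal D$ it follows that $|\varphi(t)|\le e^{-ct^2}$ for $|t|\le c_1\sqrt N$.

The function $G_\tau(\tau\,\cdot)$ is the convolution of $G$ with a Schwartz function of integral one. Its transform is $\varphi(t)\chi(t/(\tau T))$, so its derivative is bounded. Esseen's inequality gives

$$\sup_\tau\|G_\tau-G(\cdot/\tau)\|_\infty\le C\int_{T/(2L)}^S|\varphi(t)|\frac{dt}t+\frac CS .$$

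The integral up to $c_1\sqrt N$ is negligible. Taking $S=c_1\sqrt N$ settles the lattice case.

Otherwise take $S=n$ if $\gamma>0$, and $S=N$ if $\gamma=0$. In both cases $1/S\le r_0$. Substitute $s=t/(\sum_ik_i^2)^{1/2}$ and use independence of the design points. The expectation on $\mathcal D$ of the remaining integral is at most

$$\int_{s_1}^{CS/\sqrt N}e^{-NJ(s)/L}\frac{ds}s,\qquad J(s)=\int_{|u|<1}\{1-|\varphi_{x-bu}(sk(u))|\}\,du,\tag{4.9}$$

for a constant $s_1>0$. We show that (4.9) is negligible.

Suppose $\gamma>0$, and let $V$ be uniform on the unit ball. The kernel is locally Lipschitz and nonconstant there, so its gradient is nonzero on a set of positive measure. By the coarea formula, $k(V)$ has an absolutely continuous component. Hence $\zeta(s)=E\cos(sk(V))$ is bounded away from $1$ outside each neighborhood of zero.

Let $Y,Y'$ be independent with the conditional law at $x$. By D.1 and Hölder's inequality, $P(|Y-Y'|\ge c)\ge c$. Thus, for $s\ge s_1$,

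$$E\{1-|\varphi_x(sk(V))|^2\}=E\{1-\zeta(s(Y-Y'))\}\ge c.$$

By D.4, $\|\varphi_{x-bu}-\varphi_x\|_\infty\le Cb^{\min(\gamma,1)}\to0$. Therefore $J(s)\ge c$.

Suppose finally that $\gamma=0$, so that K.2(b) holds. Choose a ball on which $k>\lambda_0>0$. Along each line through it parallel to the first axis, $k$ passes from $0$ to $\lambda_0$ with bounded slope. So $\{\lambda/2\le k\le\lambda\}$ has volume at least $c\lambda$ for every $\lambda\le\lambda_0$.

Take $\lambda=\min(\lambda_0,s_0/s)$. On this set $c\le sk(u)\le s_0$. Hence $J(s)\ge c\lambda\ge c/\sqrt N$ throughout the range in (4.9), which again makes (4.9) negligible. ∎

**LEMMA 4.6.** *If $L$ is sufficiently large, then $\mathcal R_\kappa\ge cq_\kappa$ for $\kappa=2,3$.*

PROOF. Let $X$ be uniform on $U$. Call two laws in $\mathcal P$ *close* if, for every design in $\mathcal D$, the conditional laws of $(Y_1,\dots,Y_n)$ have total variation distance at most $1/2$. If their targets are $\Gamma_0$ and $\Gamma_1$, the triangle inequality, integrated against the common part of these conditional laws, gives

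$$\mathcal R_\kappa\ge\tfrac14E[\|\Gamma_1-\Gamma_0\|_\infty;\mathcal D].\tag{4.10}$$

For $\kappa=2$ we may rescale the targets by the known factor $\|B\|$.

Fix a smooth $\psi$ with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. When a radius $H\ge b$ is used below, we add to $\mathcal D$ the requirement that at most $CnH^d$ design points lie within $2H$ of $x$. This costs negligible probability. The constant $\varepsilon\in(0,1/8]$ will be small.

*(i) The term $r_\kappa$.* Take a real $a\ge a_0$, where $a_0$ is a large constant, and put $H=\max\{b,\min(h(a),1)\}$. Then

$$\eta(a)\le H^\gamma,\qquad nH^da^{-p}\eta(a)^2\le1.\tag{4.11}$$

With $\phi$ the standard normal density, define for $l=0,1$

$$\pi_l(z)=\varepsilon a^{-p}\{1+l\,\eta(a)\psi((z-x)/H)\},$$

$$g_l(y\mid z)=\phi(y)+\pi_l(z)\{\phi(y-a)+a\phi(y+1)-(1+a)\phi(y)\}.$$

These are densities with mean zero, variance at least one and bounded $p$th moment. If $\gamma>0$, then (4.11) gives $\|\pi_l\|_\gamma\le Ca^{-p}$. So both laws belong to $\mathcal P$ for large $L$.

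We have $g_0\ge\phi/2$ and $g_0\ge\pi_0\phi(\cdot-a)$. The $\chi^2$ divergence at $z$ is therefore at most

$$C(\pi_1(z)-\pi_0)^2(\pi_0^{-1}+a^2)\le C\varepsilon a^{-p}\eta(a)^2\,1\{|z-x|\le2H\}.$$

By (4.11), the total Kullback–Leibler divergence is at most $C\varepsilon$. Pinsker's inequality shows that the pair is close.

Inside the kernel window each $\pi_l$ is constant, and the two constants differ by $\varepsilon a^{-p}\eta(a)$. Let $\pi$ vary between them, so that $\pi a^2\le2\varepsilon$. Put $D_i=e_2(atw_i)+ae_2(-tw_i)$. Then $\sigma^2=1+\pi(a^2+a)$ and

$$\Psi=-t^2/2+\sum_i\log(1+\pi D_i),$$

$$R=\pi\sum_i\{e_3(atw_i)+ae_3(-tw_i)\}+\sum_i\Lambda(\pi D_i).$$

Let $S_\kappa(t)=\sum_ie_\kappa(atw_i)$. For $s\ge0$, the real and imaginary parts of $e_\kappa(s)$ each have constant sign, and $|e_\kappa(s)|\asymp\min(s^\kappa,s^{\kappa-1})$. By Lemma 4.1(i), there is a complex constant $z_\kappa$ of modulus one with

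$$c\,\omega_\kappa(a)\le\operatorname{Re}\{z_\kappa S_\kappa(t)\}\le|S_\kappa(t)|\le C\omega_\kappa(a),\qquad \tfrac12\le t\le2.\tag{4.12}$$

On this range $|\pi D_i|\le C/N$ and $\sum_i|D_i|\le C\omega_2(a)$. Differentiation gives

$$\partial_\pi\Psi=S_2+O(a+\omega_2(a)/N),\qquad \partial_\pi R=S_3+O(a/\sqrt N+a^2/N),\qquad \partial_tR=O(\pi\omega_3(a)).$$

Also $\sigma=1+O(\varepsilon)$ and $\partial_\pi\sigma=O(a^2)$.

The target has characteristic function $f_\pi(t)=e^{\Psi(t)}$ for $\kappa=2$, and $f_\pi(t)=e^{-t^2/2+R(t/\sigma)}$ for $\kappa=3$. In both cases $f_\pi(t)=e^{-t^2/2}(1+O(\varepsilon))$. For $1\le t\le2$ we obtain

$$\partial_\pi f_\pi(t)=e^{-t^2/2}\big\{S_\kappa(t')+O\big((\varepsilon+a^{-1}+N^{-1/2})\,\omega_\kappa(a)\big)\big\},$$

where $t'=t$ or $t/\sigma$, respectively. Fix $\varepsilon$ small and $a_0$ large, integrate over $\pi$, and apply (4.12):

$$\operatorname{Re}\{z_\kappa(f_{\pi_1}(t)-f_{\pi_0}(t))\}\ge c\,\omega_\kappa(a)a^{-p}\eta(a),\qquad1\le t\le2.$$

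Integrate this against a fixed smooth probability density supported in $[1,2]$. The Fourier transform $\Theta$ of that density is a Schwartz function, and

$$\Big|\int\Theta\,d(\Gamma_1-\Gamma_0)\Big|\le\|\Gamma_1-\Gamma_0\|_\infty\int|\Theta'| .$$

Hence $\|\Gamma_1-\Gamma_0\|_\infty\ge c\,\omega_\kappa(a)a^{-p}\eta(a)$. Since $\omega_\kappa$ and $\eta$ are nondecreasing, restricting the supremum to $a\ge a_0$ loses at most the factor $a_0^p$. So (4.10) gives $\mathcal R_\kappa\ge cr_\kappa$.

*(ii) The last term of $q_3$.* Add $|z-x|^2$ to the response at $z$ under both laws in (i). The new pair is close, and lies in $\mathcal P$ for large $L$. It has $\mu\ge c\sqrt N\,b^2$.

Let $\Gamma_l$ and $\sigma_l$ be the standardized targets and the scales in (i). The new targets are $\Gamma_l(\cdot-\mu/\sigma_l)$, and

$$t_0=\mu|\sigma_0^{-1}-\sigma_1^{-1}|\ge c\sqrt N\,b^2a^{2-p}\eta(a).$$

The target distances of the old and new pairs add up to at least $\|\Gamma_0(\cdot-t_0)-\Gamma_0\|_\infty$. This is at least $c\min(1,t_0)$, because $\Gamma_0$ puts mass at least $3/4$ on $(-2,2]$. Apply (4.10) to both pairs and optimize over $a$. We obtain $\mathcal R_3\ge c\min\{1,\sqrt N\,b^2v\}$.

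*(iii) The term $r_1$.* Use standard normal errors and the two regression functions

$$0\qquad\text{and}\qquad\varepsilon H^{\beta-2}|z-x|^2\psi((z-x)/H),$$

with $H=b$ if $\beta\le2$ and $H=h_*$ otherwise. Their $\beta$-Hölder norms are bounded. Since $\gamma\le\beta$, we also have $\|\phi(y-m(\cdot))\|_\gamma\le Ce^{-y^2/4}$ when $\gamma>0$. So both laws belong to $\mathcal P$.

The divergence is at most $C\varepsilon^2nH^{2\beta+d}\le C\varepsilon^2$, so the pair is close. For either loss the targets are $\Phi$ and $\Phi(\cdot-\mu)$, where $\mu\ge c\sqrt N\,b^2H^{\beta-2}=cr_1$. As $r_1\le1$, this gives $\mathcal R_\kappa\ge cr_1$.

*(iv) The term $\ell$.* In the lattice case, let $\tilde k(z)=k((x-z)/b)/\sup k$ for $|z-x|<b$, and $\tilde k(z)=1$ elsewhere. Then $c\le\tilde k\le1$. For $\vartheta\in\{0,n^{-2}\}$ take

$$Y=\xi/\tilde k(X),\qquad P(\xi=\pm1\mid X)=(1\pm\vartheta\tilde k(X))/2 .$$

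Here $m\equiv\vartheta$. Either $\gamma=0$ or $\tilde k\equiv1$, so both laws belong to $\mathcal P$. They are close, since their conditional total variation distance is at most $1/n$.

Write $\tilde k_i=\tilde k(X_i)$, and let $K$ be the sum of the signs $\xi$ of the observations in the window. The error and the standardized error are

$$\frac{K-\vartheta\sum_i\tilde k_i}{\sum_i\tilde k_i}\qquad\text{and}\qquad\frac{K-\vartheta\sum_i\tilde k_i}{(|I|-\vartheta^2\sum_i\tilde k_i^2)^{1/2}}.$$

Let $K_0\in\{0,1\}$ have the parity of $|I|$. Under $\vartheta=0$, the value $K=K_0$ gives each variable an atom of mass at least $cN^{-1/2}$. Under $\vartheta=n^{-2}$, taking that same value would require $K-K_0$ to equal, respectively,

$$\vartheta\sum_i\tilde k_i\qquad\text{or}\qquad\vartheta\sum_i\tilde k_i-K_0\Big\{1-\Big(1-\frac{\vartheta^2}{|I|}\sum_i\tilde k_i^2\Big)^{1/2}\Big\}.$$

Both numbers lie strictly between $0$ and $1$, whereas $K-K_0$ is an integer. The targets therefore differ by at least half the mass of the atom, and $\mathcal R_\kappa\ge cN^{-1/2}$.

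The largest of the bounds in (i)–(iv) is at least a constant multiple of $q_\kappa$. ∎

*Proof of Theorem 4.1.* Lemma 4.6 is the lower bound. For the upper bound, the losses are at most one and $r_0\ge1/n$. We may therefore work on $\mathcal D\cap\mathcal M$.

Take $\tau=1$ for $\kappa=2$, and $\tau=\hat\sigma/\sigma$ for $\kappa=3$. In both cases $1/(2L)\le\tau\le2L$ and $\tau^2\sigma^2\ge1/(2L)$. By (4.6), $|\varphi(\tau t)|\le\rho(t)$ for $0\le t\le2T$. Consequently

$$|\hat\varphi(t)-\varphi(\tau t)|\le2\rho(t)\,|\hat\Psi(t)-\Psi(\tau t)|.$$

Indeed, if the last modulus is at most one, use $|e^z-1|\le2|z|$ and the fact that projection on a disc does not increase distances. Otherwise use the diameter of the disc.

For $\kappa=3$, note that $F_n(\sigma_ny)=G((\hat\sigma y-\tau\mu)/\tau)$. Since $G_\tau$ has a bounded derivative, both losses satisfy

$$\mathcal L_\kappa\le C\int_0^{2T}\rho(t)|\hat\Psi(t)-\Psi(\tau t)|\frac{dt}t+C|\hat\mu-\tau\mu|+\|G_\tau-G(\cdot/\tau)\|_\infty .\tag{4.13}$$

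For $\kappa=2$, Lemmas 4.2, 4.4 and 4.5 bound the expectation of (4.13) by $Cq_2$.

For $\kappa=3$, the event $\hat\sigma^2\ne\hat V$ implies $|\hat V-\sigma^2|\ge1/(2L)$. By Lemma 4.4 and (4.3), it contributes at most $Cv^2\le Cr_3$ to the risk. Off this event the quadratic terms cancel, and (4.6) gives

$$|\hat\Psi(t)-\Psi(\tau t)|=|\hat R(t)-R(\tau t)|\le|\hat R(t)-R(t)|+C\epsilon_N|\tau-1|(t^2+t^4).$$

Lemma 4.4 also gives $E_X[|\tau-1|;\mathcal M]\le Cv$. The integral in (4.13) thus contributes at most $C(r_3+\epsilon_Nv)\le Cr_3$.

Finally, $|\hat\mu-\tau\mu|\le|\hat\mu-\mu|+|\mu||\tau-1|$, and $\mu$ is determined by the design. By Lemma 4.2, this term contributes at most $C(r_1+r_3+\sqrt N\,b^2v)$. Lemma 4.5 handles the last term of (4.13). Together with $\mathcal L_3\le1$, these bounds give $E\mathcal L_3\le Cq_3$. ∎

*Remark.* Part (i) of Lemma 4.6 remains valid for $p=2$, where $r_3=1$. A bounded second moment therefore does not permit uniformly consistent estimation of the standardized law, whatever the smoothness. The theorem takes $p,\beta,\gamma,L$ as known and $b$ as nonrandom. Adaptation to these constants and data-driven bandwidths are not treated here.
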